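\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\esssup}{ess\,sup}
\begin{document}
\title{Large-data boundary control of nonlinear multi-dimensional discrete-velocity kinetic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study boundary control of nonlinear discrete-velocity kinetic models in a bounded convex container, for entropy solutions with initial data of any size. The models conserve momentum and have no static particles, and the whole inflow is controlled. In every dimension, an explicit Lyapunov functional shows that strictly entropy-dissipating control laws drive all global solutions to a given positive uniform steady state. Every positive continuous steady state, uniform or not, is approximately reachable. If the collisions are head-on, it is reached exactly, in a time independent of the data. For the two-dimensional coplanar model with equilibrium inflow, every solution becomes bounded after a time proportional to one plus its initial entropy. It then converges exponentially in the maximum norm, at a rate independent of the data. We do not exclude an earlier blow-up, but all estimates are uniform under a truncation of the collision term for which solutions are global.
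\end{abstract}

\section{Introduction}
Discrete-velocity models describe a gas whose particles move with finitely many velocities \cite{Broadwell,Gatignol,PI}. They are semi-linear hyperbolic systems with the quadratic collision term and the $H$-theorem of the Boltzmann equation. We ask whether valves on the wall of a container can bring such a gas to a prescribed steady state from an arbitrary initial state.

For one-dimensional hyperbolic systems, boundary controls have been constructed with characteristics \cite{LiRao}, Lyapunov functionals \cite{BC} and backstepping \cite{Hu}. In several dimensions most results are linear, see \cite{HT,YYauto}. Our starting point is the work of Yang and Yong \cite{YY}, who proved exponential $L^2$-stabilization of discrete-velocity models linearized at a uniform steady state. They left open the nonlinear system and non-uniform steady states. A numerical counterpart is given in \cite{YYnum}. Yang \cite{Yang} recently stabilized multi-dimensional quasilinear systems with small smooth data and a non-characteristic boundary. The latter condition fails for a discrete-velocity gas in a smooth bounded container of dimension at least two.

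Large data bring a different difficulty, since no a priori bound for the densities is available. Possible blow-up of the four-velocity coplanar model is studied in \cite{BF}. Steady states of that model with large inflow were constructed in \cite{CIS,AN}. Exponential relaxation of large periodic solutions was proved in \cite{Tosh} for models of Goldstein--Taylor and Carleman type, which obey a maximum principle. For the Boltzmann equation, the rates of \cite{DV} assume uniform regularity bounds.

We work in a bounded convex container, with momentum-conserving collisions and no static particles, and we control the whole inflow. For solutions that have integrable collision terms and satisfy the entropy inequality, we prove three results.
\begin{itemize}
\item For every model and dimension, the relative entropy $H$ can be corrected to a strict Lyapunov functional on the whole state space (Theorem~\ref{T1}). This gives global asymptotic stabilization of positive uniform steady states. The decay is exponential for uniformly bounded solutions.
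\item Every positive continuous steady state is approximately reachable from arbitrary data. For head-on collisions, one control steers all data exactly to it in a fixed time (Theorem~\ref{T2}).
\item For the coplanar model, exponential stabilization needs no bound on the solution (Theorem~\ref{T3}). If the inflow is held at a positive uniform steady state $M$, then
\[
\|f(t)-M\|_{L^\infty}\le Ce^{-\nu(t-T_0)}\quad\text{for } t\ge T_0=C(1+H(0)),
\]
where $C$ and $\nu$ do not depend on the data. In particular, no singularity survives or forms after $T_0$. The theorem also covers small inflow disturbances and, in entropy, feedback laws with a small saturation level.
\end{itemize}
The third result is the strongest. It comes from a smoothing effect: a solution that is close to $M$ in $L^1$ for a few crossing times is bounded, whatever its earlier amplitude.

We do not prove that large solutions of the original model exist up to the times in these statements. For this reason we prove all estimates uniformly for truncated models as well. These have global solutions, and their weak limits inherit the estimates.

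The paper is organized as follows. Section~\ref{S2} introduces the models and an $L^1$ inequality. Section~\ref{S3} contains the results for general models, and Section~\ref{S4} treats the coplanar model. Existence and weak limits are discussed in the Appendix.

\section{Preliminaries}\label{S2}
Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with outward normal $\mathbf n$. We place the origin in $\Omega$ and put $R=\sup_\Omega|x|$. The particles have velocities $u_1,\dots,u_n\in\mathbb R^d$ and densities $f=(f_1,\dots,f_n)$. For vectors indexed by the velocities we write $|f|=\sum_k|f_k|$. Set $X_k=\partial_t+u_k\cdot\nabla_x$ and
\[
Q_k(f)=\sum_{ijl}A_{ij}^{kl}(f_if_j-f_kf_l),\qquad A_{ij}^{kl}=A_{kl}^{ij}=A_{ji}^{kl}\ge0 .
\]
For $N\in(0,\infty]$ we consider
\begin{equation}\label{model}
X_kf_k=\theta\,Q_k(f),\qquad \theta=\min\{1,N/|f|\},\qquad k=1,\dots,n .
\end{equation}
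The kinetic model itself is the case $N=\infty$, where $\theta=1$. Finite $N$ gives a truncation of the kind used in \cite{DL}.

A quadruple $(i,j,k,l)$ with $A_{ij}^{kl}>0$ is called a collision. A vector $\varphi\in\mathbb R^n$ is a collision invariant if $\varphi_i+\varphi_j=\varphi_k+\varphi_l$ for every collision. For all $\psi\in\mathbb R^n$, the symmetries give
\begin{equation}\label{weak}
\begin{aligned}
\sum_k\psi_kQ_k(f)&=\frac12\sum_{ijkl}A_{ij}^{kl}f_if_j(\psi_k+\psi_l-\psi_i-\psi_j)\\
&=\frac14\sum_{ijkl}A_{ij}^{kl}(f_if_j-f_kf_l)(\psi_k+\psi_l-\psi_i-\psi_j).
\end{aligned}
\end{equation}

Fix a uniform steady state, that is, $M\in(0,\infty)^n$ with $Q(M)=0$. Taking $f=M$ and $\psi=\log M$ in \eqref{weak} shows that $\log M$ is a collision invariant. Put $r_k=f_k/M_k$, $\eta(r)=r\log r-r+1$ and $\Gamma_k^\pm=\{x\in\partial\Omega:\pm u_k\cdot\mathbf n>0\}$. The relative entropy and its outgoing and incoming fluxes are
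\[
H(t)=\sum_k\int_\Omega M_k\eta(r_k)\,dx,\qquad
B^\pm(t)=\sum_k\int_{\Gamma_k^\pm}|u_k\cdot\mathbf n|\,M_k\eta(r_k)\,dS .
\]
The entropy production is
\begin{equation}\label{D}
D=\frac14\sum_{ijkl}A_{ij}^{kl}(f_if_j-f_kf_l)\log\frac{f_if_j}{f_kf_l}
\ \ge\ \sum_{ijkl}A_{ij}^{kl}\big(\sqrt{f_if_j}-\sqrt{f_kf_l}\big)^2 .
\end{equation}

An \emph{entropy solution} on $[0,T)$, or simply a \emph{solution}, is a non-negative distributional solution $f\in C([0,T);L^1(\Omega))$ of \eqref{model} with the following properties. For every collision and every $t<T$, the product $\theta f_if_j$ is integrable on $(0,t)\times\Omega$. Moreover $H(0)<\infty$, $B^-\in L^1(0,t)$, and
\begin{equation}\label{entropy}
H(t)+\int_s^t\Big(B^++\int_\Omega\theta D\,dx\Big)\le H(s)+\int_s^tB^-,\qquad 0\le s\le t<T .
\end{equation}
Solutions need not be bounded. Non-negative bounded distributional solutions belong to this class (see the Appendix).

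A $k$-characteristic is a maximal segment of direction $(1,u_k)$ in the space-time cylinder. Since $X_kf_k$ is integrable, $f_k$ is absolutely continuous on almost every $k$-characteristic. This defines the traces used above. It also justifies the chain rule for Lipschitz functions of $f_k$ and the divergence theorem with Lipschitz weights. The trace $b_k$ of $f_k$ on $\Gamma_k^-$ is the \emph{inflow}, which is our control. Positive constants $C,\nu$ may depend on the model, $\Omega$ and $M$. They never depend on $N$, $T$ or the solution.

The next lemma is a discrete-velocity form of the cancellation behind the weak--strong uniqueness theorem of Lions \cite{Lions}. Its right-hand side contains no factor $|f|$.

\begin{lemma}\label{Lkato}
Let $\varphi\ge0$ be a collision invariant, let $f,g\in[0,\infty)^n$, and put $h=f-g$. Then
\[
\sum_k\varphi_k\sgn(h_k)\big(Q_k(f)-Q_k(g)\big)\le C|\varphi|\,|g|\,|h| .
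\]
\end{lemma}
\begin{proof}
Write $f_i=\min(f_i,g_i)+h_i^+$. Expanding the product gives $|f_if_j-g_ig_j-h_i^+h_j^+|\le C|g||h|$, and so $|Q(f)-Q(g)-Q(h^+)|\le C|g||h|$. Now apply the first identity in \eqref{weak} to $h^+$, with $\psi_k=\varphi_k\sgn(h_k)$. In a collision with $h_i^+h_j^+>0$ we have $\psi_i+\psi_j=\varphi_i+\varphi_j=\varphi_k+\varphi_l\ge\psi_k+\psi_l$. Hence $\sum_k\psi_kQ_k(h^+)\le0$.
\end{proof}

From now on we make the following assumption.
\begin{assumption}\label{A1}
No velocity is zero, and $u_i+u_j=u_k+u_l$ for every collision.
\end{assumption}

\begin{remark}
The first condition is the one imposed in \cite{YY}. The second is conservation of momentum. It says that $(x\cdot u_k)_k$ is a collision invariant for each $x$.
\end{remark}

\section{Main results}\label{S3}
We first look for a strict Lyapunov functional for \eqref{model}. As in \cite{YY}, we add a spatially weighted term to a large multiple of the entropy. Here the weight is a collision invariant, and the weighted quantity is asymptotically linear in the densities. Put
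\[
\beta(r)=\big(\sqrt{1+r}-\sqrt2\big)^2,\qquad e=\sum_kM_k\beta(r_k),\qquad E(t)=\int_\Omega e\,dx,
\]
and
\[
L(t)=\alpha H(t)-\sum_k\int_\Omega(x\cdot u_k)\,M_k\beta(r_k)\,dx .
\]
We have $\beta\le(\sqrt r-1)^2\le\eta\le(r-1)^2$ and $|r-1|\le\beta+2\sqrt{2\beta}$. With $\rho_0=R\max_k|u_k|$ and $\alpha\ge2\rho_0$, it follows that
\begin{equation}\label{equiv}
\frac\alpha2H\le L\le\frac{3\alpha}2H,\qquad E\le H,\qquad \|f-M\|_{L^1}\le C\big(E+\sqrt E\big).
\end{equation}

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold, let $0\le\kappa<1$, and put $c=\frac12\min_k|u_k|^2$. There is $\alpha$ with the following property. If a solution on $[0,T)$ satisfies
\begin{equation}\label{rule}
B^-(t)\le\kappa B^+(t)+\delta^2\quad\text{for a.e. }t
\end{equation}
with a constant $\delta\ge0$, then
\begin{equation}\label{lyap}
L(t)+c\int_s^tE\le L(s)+2\alpha\delta^2(t-s),\qquad 0\le s\le t<T .
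\end{equation}
Moreover, with constants depending also on $\kappa$:
\begin{itemize}
\item[(i)] If $\delta=0$, then $H$ is non-increasing, and both $\int_0^TE$ and the total variation of $E$ are at most $CH(0)$. If also $T=\infty$, then $f(t)\to M$ in $L^1(\Omega)$.
\item[(ii)] If all $f_k\le K$ on $(s,t)\times\Omega$, then $H(t)\le Ce^{-\nu(t-s)}H(s)+C\delta^2$, where $C,\nu$ depend also on $K$.
\end{itemize}
\end{theorem}

The control $b=M$ satisfies \eqref{rule} with $\kappa=\delta=0$. Feedback examples are given in Section~\ref{S4}. The proof rests on the following pointwise estimate.

\begin{lemma}\label{Lvirial}
For every collision invariant $\varphi$ and every $f\in[0,\infty)^n$ with $D<\infty$,
\[
\Big|\sum_k\varphi_k\beta'(r_k)Q_k(f)\Big|\le C|\varphi|\big(D+\sqrt{De}\,\big).
\]
\end{lemma}
\begin{proof}
Note that $\beta'(r)=1-\sqrt{2/(1+r)}$ and $|\beta'|\le\min(1,\sqrt\beta)$. Fix a collision and put
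\[
q=\sqrt{f_if_j}-\sqrt{f_kf_l},\qquad m=\min\big(\sqrt{f_if_j},\sqrt{f_kf_l}\big),
\]
\[
\Lambda=\varphi_k\beta'(r_k)+\varphi_l\beta'(r_l)-\varphi_i\beta'(r_i)-\varphi_j\beta'(r_j).
\]
Then $|f_if_j-f_kf_l|=q^2+2|q|m$ and $|\Lambda|\le4|\varphi|$. By \eqref{D}, $q^2\le CD$. In view of \eqref{weak}, it suffices to prove that $m|\Lambda|\le C|\varphi|\sqrt e$.

Let $\bar r=\max(r_i,r_j,r_k,r_l)$. If $\bar r\le2$, then $m\le C$, and we use $|\beta'|\le\sqrt\beta$. If $\bar r>2$, then $\bar r\le Ce$. Since $\varphi$ is a collision invariant, the constant $1$ in $\beta'$ cancels from $\Lambda$. Also $m\le C\sqrt{r_a\bar r}$ for each $a\in\{i,j,k,l\}$. Therefore
\[
m|\Lambda|\le C|\varphi|\sum_{a\in\{i,j,k,l\}}\frac{\sqrt{r_a\bar r}}{\sqrt{1+r_a}}\le C|\varphi|\sqrt{\bar r}\le C|\varphi|\sqrt e .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
By the chain rule,
\[
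\sum_kX_k\big[-(x\cdot u_k)M_k\beta(r_k)\big]=-\sum_k|u_k|^2M_k\beta(r_k)-\theta\sum_k(x\cdot u_k)\beta'(r_k)Q_k(f).
\]
The first term on the right is at most $-2ce$. By Lemma~\ref{Lvirial}, Young's inequality and $\theta\le1$, the second is at most $C_1\theta D+ce$. Integrate over $(s,t)\times\Omega$ and add $\alpha$ times \eqref{entropy}. Since $\beta\le\eta$, we obtain
\[
L(t)+c\int_s^tE+(\alpha-C_1)\int_s^t\!\!\int_\Omega\theta D\le L(s)+\int_s^t\big[(\alpha+\rho_0)B^--(\alpha-\rho_0)B^+\big].
\]
Choose $\alpha\ge\max(C_1,2\rho_0)$ so that $(\alpha+\rho_0)\kappa\le\alpha-\rho_0$. Then \eqref{rule} gives \eqref{lyap}.

Let $\delta=0$. By \eqref{entropy} and \eqref{rule}, $H$ is non-increasing, and the time integrals of $B^\pm$ and $\int_\Omega\theta D$ are at most $CH(0)$. By \eqref{lyap}, so is that of $E$. Lemma~\ref{Lvirial} with $\varphi=(1,\dots,1)$ gives
\[
E'\le B^-+C\int_\Omega\theta D\,dx+CE .
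\]
As $E\ge0$ and $E(0)\le H(0)$, the total variation of $E$ is at most $CH(0)$. An integrable function of bounded variation on $(0,\infty)$ tends to zero, so (i) follows from \eqref{equiv}.

If all $f_k\le K$, then $\eta(r_k)\le C_K\beta(r_k)$, so that $cE\ge\nu L$ for some $\nu>0$. Now (ii) follows from \eqref{lyap} and Gronwall's inequality.
\end{proof}

We turn to non-uniform steady states. The control has two stages: it first empties the container, and then fills it along a path of steady states. We call the collisions \emph{head-on} if $u_i+u_j=0$ for each of them. This holds for the coplanar model and for the six-velocity Broadwell model in $\mathbb R^3$.

\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold. Let $F\in C(\bar\Omega;(0,\infty)^n)$ satisfy $u_k\cdot\nabla F_k=Q_k(F)$ in $\Omega$ for all $k$. There are a bounded inflow $b^*\ge0$ and constants $T_1,N_0,C,\nu>0$, depending on $F$, with the following property. Let $N_0\le N\le\infty$ and $s\ge0$. Let $f$ be a solution on $[0,T)$ with inflow $0$ for $t<s$ and $b^*(t-s)$ for $t>s$. Then
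\begin{equation}\label{approx}
\|f(t)-F\|_{L^1}\le Ce^{-\nu s}\|f(0)\|_{L^1},\qquad s+T_1\le t\le s+2T_1,\quad t<T .
\end{equation}
If the collisions are head-on, there is $s_0$, depending only on $\Omega$ and the velocities, such that for $s\ge s_0$
\begin{equation}\label{exact}
f(t)=F,\qquad s+T_1\le t<T .
\end{equation}
\end{theorem}

The proof uses two lemmas. Fix a unit vector $\xi$ with $c_0:=\min_k|u_k\cdot\xi|>0$, and put $\rho=R/c_0$.

\begin{lemma}\label{Lempty}
A solution with zero inflow satisfies $\|f(t)\|_{L^1}\le Ce^{-\nu t}\|f(0)\|_{L^1}$. If the collisions are head-on, then $f(t)=0$ for $t\ge2\rho$.
\end{lemma}
\begin{proof}
The weights $2\rho_0-x\cdot u_k$ lie in $[\rho_0,3\rho_0]$ and form a collision invariant. Hence
\[
\frac d{dt}\sum_k\int_\Omega(2\rho_0-x\cdot u_k)f_k\,dx\le-\sum_k|u_k|^2\int_\Omega f_k\,dx,
\]
which proves the first claim.

For head-on collisions, the indicator of $I=\{k:u_k\cdot\xi>0\}$ is a collision invariant. The weight $w=(c_0t-\xi\cdot x-R)^+$ satisfies $X_kw\le0$ for $k\in I$. So $\sum_{k\in I}\int_\Omega wf_k\,dx$ is non-increasing. It vanishes at $t=0$, and $w>0$ in $\Omega$ for $t\ge2\rho$. Thus $f_k(t)=0$ for $k\in I$ and $t\ge2\rho$. Replacing $\xi$ by $-\xi$ treats the other components.
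\end{proof}

The second lemma adapts the exchange of time and space variables used in one dimension by Li and Rao \cite{LiRao}.

\begin{lemma}\label{Llocal}
Let $G$ be a bounded steady state. There are $\varepsilon_0,C_2>0$, depending on $G$ only through a bound for $|G|$, with the following property. If $\|h_0\|_{L^\infty}\le\varepsilon_0$, there is a function $h$ such that $G+h$ satisfies \eqref{model} with $N=\infty$ in $(0,\infty)\times\Omega$, and
\[
h(0)=h_0,\qquad \|h\|_{L^\infty}\le C_2\|h_0\|_{L^\infty},\qquad h(t)=0\quad\text{for }t\ge3\rho .
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the projection onto $[-1,1]^n$. In $\mathbb R\times\mathbb R^d$ consider
\[
X_kh_k=\mathbf 1_\Omega(x)\big[Q_k(G+\pi h)-Q_k(G)\big].
\]
The right-hand side is globally Lipschitz in $h$ and vanishes at $h=0$. Take any hyperplane transversal to all directions $(1,u_k)$, and bounded data on it. Picard iteration along characteristics gives a unique solution on both sides, which grows at most exponentially with the distance from the hyperplane.

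Let $h^0$ be the solution with data $\mathbf 1_\Omega h_0$ on $\{t=0\}$. Let $h$ be the solution with data $\mathbf 1_{\{|t|<2\rho\}}h^0$ on $\{\xi\cdot x=0\}$. Then $|h|\le C_2\|h_0\|_{L^\infty}$ on $\mathbb R\times\Omega$. Along each characteristic $|dt|\le|d(\xi\cdot x)|/c_0$. For $x\in\Omega$, the value $h(t,x)$ therefore depends only on the data at times in $[t-\rho,t+\rho]$. So in $\Omega$ we have $h=h^0$ for $|t|<\rho$ and $h=0$ for $t\ge3\rho$. With $\varepsilon_0=1/C_2$ the projection is inactive.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
We construct a bounded solution $g\ge0$ of \eqref{model} with $N=\infty$ such that $g(0)=0$ and $g(t)=F$ for $t\ge T_1$. Moving along a path of steady states is a known device \cite{CT}. Here the path comes from scaling. As $\Omega$ is convex and $Q$ is quadratic,
\[
F^\lambda(x)=\lambda F(\lambda x),\qquad 0<\lambda\le1,
\]
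is a steady state in $\Omega$. These states are uniformly bounded and depend continuously on $\lambda$ in $L^\infty$. They satisfy $F_k^\lambda\ge\lambda F_*$, where $F_*=\min_{k,x}F_k(x)>0$.

Start from the vacuum and apply the inflow of $F^\lambda$ during the time $\tau_1=\diam\Omega/\min_k|u_k|$. For small $\lambda$, Picard iteration gives a non-negative solution of size $O(\lambda)$ on $[0,\tau_1]$. Every characteristic arriving at time $\tau_1$ comes from the inflow boundary, so $\|g(\tau_1)-F^\lambda\|_{L^\infty}\le C\lambda^2$. Fix $\lambda=\lambda_0$ so small that this is at most $\varepsilon_1:=\min(\varepsilon_0,\lambda_0F_*/C_2)$. Lemma~\ref{Llocal} then continues $g$ to the state $F^{\lambda_0}$ through non-negative states.

Next choose $\lambda_0<\lambda_1<\dots<\lambda_p=1$ with $\|F^{\lambda_{j}}-F^{\lambda_{j-1}}\|_{L^\infty}\le\varepsilon_1$. Applying Lemma~\ref{Llocal} $p$ more times, we reach $F$ at some time $T_1$, again through non-negative states. We set $g=F$ afterwards. Let $b^*$ be the inflow of $g$, and let $N_0=1+\sup|g|$.

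For $t\ge s$ put $h(t)=f(t)-g(t-s)$, which has zero inflow. Where $\theta<1$ we have $|f|>N_0$, and hence $|h|\ge1$. Lemma~\ref{Lkato} thus gives
\[
\sum_kX_k|h_k|\le C|h|+(1-\theta)|Q(g)|\le C|h| .
\]
So $\|h(t)\|_{L^1}\le e^{C(t-s)}\|f(s)\|_{L^1}$. Both claims now follow from Lemma~\ref{Lempty}, with $s_0=2\rho$.
\end{proof}

\section{Applications to the 2-D coplanar model}\label{S4}
The coplanar model has $d=2$ and the velocities $u_1=-u_2=(U,0)$, $u_3=-u_4=(0,U)$. Its collision term is
\[
Q_1=Q_2=-Q_3=-Q_4=\sigma(f_3f_4-f_1f_2).
\]
After rescaling $t$ and $f$ we may take $U=\sigma=1$. The container is any bounded convex domain, and $M$ is any positive vector with $M_1M_2=M_3M_4$. For this model, the bound assumed in Theorem~\ref{T1}(ii) follows from the control.

\begin{theorem}\label{T3}
For the coplanar model there are $\delta_0,C,\nu>0$, depending only on $\Omega$ and $M$, with the following property. Let $f$ be a solution on $[0,T)$, for any $N\le\infty$, whose inflow satisfies $|b_k-M_k|\le\delta\le\delta_0$ for all $k$. Put $T_0=C(1+H(0))$. Then
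\begin{equation}\label{sup}
\|f(t)-M\|_{L^\infty}\le C\big(e^{-\nu(t-T_0)}+\delta\big),\qquad T_0\le t<T .
\end{equation}
If in addition $B^-\le\kappa B^+$ for some $\kappa\in[0,1)$, then
\begin{equation}\label{expH}
H(t)\le C_\kappa e^{-\nu_\kappa(t-T_0)}H(0),\qquad 0\le t<T,
\end{equation}
where $C_\kappa,\nu_\kappa>0$ depend only on $\Omega$, $M$ and $\kappa$.
\end{theorem}

Thus, for a prescribed inflow of this kind, a solution of the original model that exists beyond $T_0$ extends to all times and is bounded after $T_0$.

The proof relies on two lemmas, neither of which uses the entropy. Put $h=f-M$ and $\tau=2\diam\Omega$. For $4\tau\le t<T$ set
\[
\mu(t)=\delta+\int_{t-4\tau}^t\|h(s)\|_{L^1}\,ds .
\]
We denote by $k'$ the index with $u_{k'}=-u_k$. If $u_i\perp u_j$, the indicator of $\{i,j\}$ is a collision invariant. The corresponding conservation laws are classical and are also used in \cite{BF}. By Lemma~\ref{Lkato}, they have the one-sided version
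\begin{equation}\label{pair}
X_i|h_i|+X_j|h_j|\le C_3|h|,\qquad u_i\perp u_j .
\end{equation}

For such a pair we use the coordinates $y=u_i\cdot x$, $z=u_j\cdot x$ and the function $\zeta=y+z-t$. It satisfies
\[
X_i\zeta=X_j\zeta=0,\qquad X_{i'}\zeta=X_{j'}\zeta=-2 .
\]
Let $\Pi_a$ be the part of the plane $\{\zeta=a\}$ in $\mathbb R\times\Omega$. On $\Pi_a$ the time varies by less than $\tau$. Given $t_1$, the part of $\Pi_a$ with $t<t_1$ is a graph over
\[
\Omega_a=\{x\in\Omega:y+z-a<t_1\}.
\]
We regard functions on this graph as functions on $\Omega_a$, so that $X_i=\partial_y$ and $X_j=\partial_z$. A chord of $\Omega_a$ in the direction $u_i$ or $u_j$ starts on the corresponding inflow boundary, because $t$ increases along it. By Fubini's theorem, integrability and properties of almost every $i$- or $j$-characteristic pass to $\Pi_a$ for almost every $a$.

\begin{lemma}\label{Lline}
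Let $4\tau\le t_1<T$ and $u_i\perp u_j$. For almost every $i$-characteristic $\ell$ that meets $(t_1-2\tau,t_1)\times\Omega$,
\[
\int_{\ell\cap\{t<t_1\}}|h_j|\,dt\le C_4\,\mu(t_1).
\]
\end{lemma}
\begin{proof}
Let $\psi$ be any bounded probability density on $\mathbb R$, and let $\Psi(a)=\int_{-\infty}^a\psi$. Put $P=|h_{i'}|+|h_{j'}|$.

\textbf{Step 1: From the volume to planes.} Let $\omega(t)$ increase linearly from $0$ to $1$ on $[t_1-4\tau,t_1-3\tau]$ and equal $1$ afterwards. Multiply \eqref{pair}, written for the pair $(i',j')$, by $w=\omega(t)\Psi(\zeta)$. This gives
\[
X_{i'}(w|h_{i'}|)+X_{j'}(w|h_{j'}|)+2\omega\,\psi(\zeta)P\le C|h| .
\]
Integrate over $(t_1-4\tau,t_1)\times\Omega$. The initial term vanishes, the final and outflow terms are non-negative, and the inflow contributes at most $C\delta$. Hence $\iint\omega\,\psi(\zeta)P\,dx\,dt\le C\mu(t_1)$. The change of variables $(t,x)\mapsto(\zeta,x)$ preserves volume, and $\psi$ is arbitrary. If $\Pi_a$ meets $(t_1-2\tau,t_1)\times\Omega$, then $\omega=1$ on $\Pi_a$. For almost every such $a$ we conclude that
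\begin{equation}\label{plane}
\int_{\Omega_a}P\,dx\le C\mu(t_1).
\end{equation}

\textbf{Step 2: From planes to lines.} On such a plane, \eqref{pair} reads
\[
\partial_y|h_i|+\partial_z|h_j|\le C_3(|h_i|+|h_j|)+C_3P .
\]
Multiplying by $w=e^{-C_3(y+z)}(1-\Psi(z))$, we get
\[
\partial_y(w|h_i|)+\partial_z(w|h_j|)+e^{-C_3(y+z)}\psi(z)|h_j|\le CP .
\]
Integrate over $\Omega_a$. The terms at the ends of the chords are non-negative, and those at their starting points contribute at most $C\delta$. With \eqref{plane} we find $\int_{\Omega_a}\psi(z)|h_j|\,dy\,dz\le C\mu(t_1)$. Since $\psi$ is arbitrary, $\int|h_j|\,dy\le C\mu(t_1)$ for almost every $z$. The pairs $(a,z)$ parametrize the $i$-characteristics, so the lemma follows.
\end{proof}

\begin{lemma}\label{Lbound}
There are $\mu_0,K>0$ such that $\mu(t_1)\le\mu_0$ implies $f_k\le K$ almost everywhere in $(t_1-\tau,t_1)\times\Omega$, for all $k$.
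\end{lemma}
\begin{proof}
Take $\mu_0=\min(1,1/(4C_4))$. Let $u_i\perp u_j$, and consider almost any plane $\Pi_a$ that meets $(t_1-\tau,t_1)\times\Omega$. In $\Omega_a$, the pair $(f_i,f_j)$ solves the linear system
\[
\partial_yf_i=pf_j-qf_i=-\partial_zf_j,\qquad p=\theta f_{j'},\quad q=\theta f_{i'} .
\]
We compare it with the system without loss terms,
\begin{equation}\label{gain}
\partial_y\Phi_i=p\,\Phi_j,\qquad\partial_z\Phi_j=q\,\Phi_i,
\end{equation}
with the same inflow.

Since $u_{j'}\perp u_i$, Lemma~\ref{Lline} bounds the integral of $|h_{j'}|$ along almost every chord in the $y$-direction. With $\lambda=4\max_kM_k$, we have on each such chord
\[
\int_{y'<y}e^{-\lambda(y-y')}p(y',z)\,dy'\le\frac{M_{j'}}\lambda+C_4\mu_0\le\frac12 .
\]
Since $u_{i'}\perp u_j$, the same bound holds for $q$ in the $z$-direction. The integral form of \eqref{gain} is therefore a contraction of ratio $1/2$ for the norm $\esssup_{\Omega_a}e^{-\lambda(y+z)}\max(|\Phi_i|,|\Phi_j|)$. The inflow lies between $0$ and $1+\max_kM_k$. So \eqref{gain} has a solution with $0\le\Phi_i,\Phi_j\le K$, where $K$ depends only on $\Omega$ and $M$.

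The functions $w_i=(f_i-\Phi_i)^+$ and $w_j=(f_j-\Phi_j)^+$ have zero inflow. As $w_i\le f_i$ and $w_j\le f_j$, they satisfy
\[
\partial_yw_i\le pw_j-qw_i,\qquad\partial_zw_j\le qw_i-pw_j .
\]
The terms on the right are bounded by $\theta f_jf_{j'}+\theta f_if_{i'}$, which is integrable on $\Omega_a$. Add the inequalities, multiply by $e^{-(y+z)}$ and integrate. This yields $\int_{\Omega_a}e^{-(y+z)}(w_i+w_j)\,dx\le0$. Hence $f_i,f_j\le K$ almost everywhere in $\Omega_a$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Since $B^-\le C\delta^2$, Theorem~\ref{T1} applies with $\kappa=0$ and with $\delta^2$ replaced by $C\delta^2$. Let $\varepsilon\in(0,\mu_0/2)$ be a constant, to be fixed in Step~2.

\textbf{Step 1: A time at which $\mu$ is small.} Let $m\ge1$ be an integer with $4\tau m<T$. By \eqref{lyap}, $\int_0^{4\tau m}E\le C(H(0)+m\delta^2)$. So there is $t_1\in\{4\tau,8\tau,\dots,4\tau m\}$ with
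\[
\int_{t_1-4\tau}^{t_1}E\le C\big(H(0)/m+\delta^2\big).
\]
Take $m=\lceil C_\varepsilon(1+H(0))\rceil$ with $C_\varepsilon$ large, and take $\delta_0$ small in terms of $\varepsilon$. Then \eqref{equiv} and the Cauchy--Schwarz inequality give $\mu(t_1)\le\varepsilon$. We choose the constant in $T_0$ so that $T_0\ge4\tau m$. For \eqref{sup} we may assume that $T_0<T$.

\textbf{Step 2: $\mu$ stays small.} Let $[t_1,t_2)$ be the longest interval of this form in $[t_1,T)$ on which $\mu\le\mu_0$. By Lemma~\ref{Lbound}, all $f_k\le K$ on $(t_1-\tau,t_2)\times\Omega$. At some $s\in(t_1-\tau,t_1)$ we have $\|h(s)\|_{L^1}\le\varepsilon/\tau$. Since $f(s)$ is bounded by $K$, it follows that $H(s)\le C\varepsilon$. Theorem~\ref{T1}(ii) and \eqref{equiv} now give
\begin{equation}\label{L1decay}
\|h(t)\|_{L^1}\le C\big(\sqrt\varepsilon\,e^{-\nu(t-t_1)}+\delta\big),\qquad t_1\le t<t_2,
\end{equation}
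with $C,\nu$ independent of $\varepsilon$. As $\delta\le\mu(t_1)\le\varepsilon$, we obtain $\mu\le\varepsilon+C\sqrt\varepsilon$ on $[t_1,t_2)$. Fix $\varepsilon$ so that this is at most $\mu_0/2$. The continuity of $\mu$ then forces $t_2=T$. Thus all $f_k\le K$ on $(t_1-\tau,T)\times\Omega$, and by \eqref{L1decay}
\begin{equation}\label{mudecay}
\mu(t)\le C\big(e^{-\nu(t-t_1)}+\delta\big),\qquad t_1\le t<T .
\end{equation}

\textbf{Step 3: Decay in the maximum norm.} Put $v_k=(r_k-1)/(r_k+1)\in[-1,1]$. Then
\[
v_i+v_{i'}=\frac{2(r_ir_{i'}-1)}{(1+r_i)(1+r_{i'})} .
\]
Let $u_j\perp u_i$. Using $M_iM_{i'}=M_jM_{j'}$, we compute
\[
X_iv_i=-a_i(v_i+v_{i'})+g_i,\qquad a_i=\theta M_{i'}\frac{1+r_{i'}}{1+r_i},\qquad g_i=\frac{2\theta(f_jf_{j'}-M_jM_{j'})}{M_i(1+r_i)^2}.
\]
For $t>t_1-\tau$ we have $0\le a_i\le\bar a:=K+\max_kM_k$ and $|g_i|\le C(|h_j|+|h_{j'}|)$.

Let $W(t)$ be the essential supremum of $\max_k|v_k|$ on $(t-\tau,t)\times\Omega$, and let $\gamma=1-e^{-\bar a\tau}<1$. For $t\ge t_1+\tau$, apply the variation of constants formula along an $i$-characteristic, from the inflow boundary to a point of $(t-\tau,t)\times\Omega$. The inflow contributes at most $C\delta$. By Lemma~\ref{Lline}, $g_i$ contributes at most $C\mu(t)$. The kernel multiplying $v_{i'}$ has mass $1-\exp(-\int a_i)\le\gamma$. Therefore
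\[
W(t)\le\gamma\max\{W(t),W(t-\tau)\}+C\mu(t),
\]
and hence $W(t)\le\gamma W(t-\tau)+C\mu(t)/(1-\gamma)$. We iterate this inequality, using $W\le1$ and \eqref{mudecay}. After decreasing $\nu$, we get $W(t)\le C(e^{-\nu(t-t_1)}+\delta)$ for $t\ge t_1$. Since $|h_k|\le(K+M_k)|v_k|$, $t_1\le T_0$ and $f\in C([0,T);L^1)$, this proves \eqref{sup}.

Finally, let $B^-\le\kappa B^+$. Then $H$ is non-increasing, which gives \eqref{expH} for $t\le T_0$. For $t\ge T_0$ we apply Theorem~\ref{T1}(ii), with the bound $K$ and with $\delta=0$ in \eqref{rule}.
\end{proof}

Theorem~\ref{T3} also gives uniqueness in the large, and global attraction, for non-uniform steady states with inflow near $M$.

\begin{corollary}\label{C1}
For the coplanar model there is $\delta_1>0$ such that every time-independent inflow $b$ with $|b_k-M_k|\le\delta_1$ has exactly one bounded non-negative steady state $F$. If $|M|+1\le N\le\infty$, every solution with inflow $b$ satisfies
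\begin{equation}\label{steady}
\|f(t)-F\|_{L^2}\le Ce^{-\nu(t-T_0)},\qquad T_0\le t<T .
\end{equation}
\end{corollary}
\begin{proof}
Let $0<\varepsilon\le1$. If $\delta_1$ is small, \eqref{sup} gives $|f-M|\le\varepsilon$, and so $\theta=1$, for $t\ge T_0+C_\varepsilon$. The difference $w$ of two solutions in this range has zero inflow and satisfies $X_kw_k=(Q'(M)w)_k+O(\varepsilon|w|)$. We now use the linear argument of \cite{YY}. By \eqref{weak}, $Q'(M)$ is symmetric and non-positive for $\langle v,w\rangle=\sum_kv_kw_k/M_k$. Hence $|Q'(M)w|^2\le-C\langle w,Q'(M)w\rangle$. For $\alpha$ large, Young's inequality gives
\[
\frac d{dt}\sum_k\int_\Omega(\alpha-x\cdot u_k)\frac{w_k^2}{M_k}\,dx\le-(c-C\alpha\varepsilon)\int_\Omega\langle w,w\rangle\,dx .
\]
Fix $\varepsilon$ with $C\alpha\varepsilon\le c/2$. Then $w$ decays exponentially in $L^2$.

Apply this to a global solution with finite $N$ and to its time translates. The solution is Cauchy in $L^2$ as $t\to\infty$. Its limit $F\ge0$ satisfies $|F-M|\le\varepsilon$. Passing to the limit in the integral equations along characteristics shows that $F$ is a steady state with inflow $b$. Comparing any solution with $F$ gives \eqref{steady}, where \eqref{sup} covers the interval $[T_0,T_0+C_\varepsilon]$. A bounded non-negative steady state is a solution with $N=T=\infty$, so it equals $F$.
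\end{proof}

We end with the non-local feedback proposed in \cite{YY} for the square, which we write as $(0,1)^2$. The inflow equals $M$, except on the middle third of the bottom edge, where
\[
h_3(t,x_1,0)=k_2h_2(t,0,3x_1-1)+k_3h_4(t,x_1,0).
\]
Assume that
\[
0\le k_2<3,\qquad0\le k_3<1,\qquad k_2M_2+k_3M_4\le M_3 .
\]
Then the incoming $r_3$ is a convex combination of $1$ and the outgoing $r_2$, $r_4$. It is non-negative, and convexity gives
\[
M_3\eta(r_3)\le k_2M_2\eta(r_2)+k_3M_4\eta(r_4).
\]
Integration in $x_1$ yields $B^-\le\kappa B^+$ with $\kappa=\max(k_2/3,k_3)<1$. So Theorem~\ref{T1}(i) applies to all solutions of the nonlinear closed loop.

If the valve saturates, so that the incoming $h_3$ is clipped to $[-\delta_0,\delta_0]$, then $\eta(r_3)$ can only decrease. In that case all solutions satisfy the exponential estimate \eqref{expH}. The parameters simulated in \cite{YY}, namely $M=(4,3,2,6)$ and $k_2=k_3=0.1$, meet the conditions above.

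\section{Concluding remarks}
We have obtained large-data boundary control results for nonlinear discrete-velocity models satisfying Assumption~\ref{A1} in convex containers. Conservation of momentum provides a strict Lyapunov functional, and scaling connects each positive continuous steady state to the vacuum. For the coplanar model, smallness in $L^1$ leads to boundedness. This gives eventual boundedness and global exponential stabilization for inflows near equilibrium.

Three questions are not settled here. The first is whether solutions of the original coplanar model can blow up before $T_0$. The second is whether $T_0$ can be independent of the data when the container is not emptied first. The third is whether other models have an exponential rate without the bound in Theorem~\ref{T1}(ii). Lemmas~\ref{Lline} and~\ref{Lbound} use conservation laws with only two components, which general models lack.

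\appendix
We record the existence statements used above, and show that the estimates persist when the truncation is removed.

\begin{proposition}
Let Assumption~\ref{A1} hold, and let $b\ge0$ be a prescribed bounded inflow.
\begin{itemize}
\item[(i)] For bounded $f_0\ge0$ there is a unique maximal solution, on $[0,T)$, that is bounded on compact time intervals. If $N<\infty$, then $T=\infty$. If $T<\infty$, the solution is unbounded as $t\to T$.
\item[(ii)] Let $f_0\ge0$ have finite entropy. Let $f^N$ solve \eqref{model} with finite $N$ and initial components $\min(f_{0,k},N)$. Along a sequence $N\to\infty$, $f^N$ converges weakly in $L^1((0,t)\times\Omega)$ for all $t$. If $f_0$ is bounded, the limit $f$ agrees with the solution in (i) for $N=\infty$ as long as that exists. Under the respective hypotheses on the model and on $b$, the limit satisfies \eqref{approx}, \eqref{exact}, \eqref{sup}, \eqref{expH} and \eqref{steady} for almost every $t$, with $T=\infty$. For every model with $b=M$, it satisfies $\int_0^\infty E\le CH(0)$, and $f(t)\to M$ in $L^1$ as $t\to\infty$ outside a null set.
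\end{itemize}
\end{proposition}
\begin{proof}
(i) Write the equation as $X_kf_k+\lambda f_k=\theta Q_k(f)+\lambda f_k$. On a bounded set of non-negative states, the right-hand side is Lipschitz, and it is non-negative for large $\lambda$. Picard iteration along characteristics gives local existence, uniqueness, non-negativity and the continuation criterion. For finite $N$, the map $\theta Q$ is globally Lipschitz, so $T=\infty$.

To verify \eqref{entropy} on $[s,t]$, freeze $\theta$ as a function of time and position, and add $\varepsilon>0$ to $f(s)$ and to $b$. For small $\varepsilon$, the perturbed solution exists on $[s,t]$ and is bounded away from zero. By the chain rule and \eqref{weak}, it satisfies \eqref{entropy} with equality. As $\varepsilon\to0$, it converges uniformly to $f$, together with its traces. Fatou's lemma gives \eqref{entropy}.

(ii) For $N\ge|M|$, truncating $f_0$ increases neither its mass nor its entropy. By \eqref{entropy}, the entropies of $f^N$ are bounded on bounded time intervals. The Dunford--Pettis theorem and a diagonal argument give the weak limit. On any interval where the solution with $N=\infty$ is bounded, it solves the truncated system for large $N$, and so equals $f^N$.

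Each listed estimate bounds a convex lower semicontinuous functional of $f^N(t)$, uniformly in $N$. Such bounds pass to weak limits for almost every $t$. Finally let $b=M$. By Theorem~\ref{T1}(i) and Helly's theorem, a subsequence of the functions $E^N$ converges pointwise and boundedly to a function $\bar E$ of bounded variation with $\int_0^\infty\bar E\le CH(0)$. Hence $\bar E(t)\to0$. Since $\beta$ is convex, $E\le\bar E$ almost everywhere, and \eqref{equiv} completes the proof.
\end{proof}

We do not claim that the weak limit solves the original equation after a blow-up.

\end{document}
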